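# A sparsity-preserving layered interior-point algorithm for linear programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm that, in exact real arithmetic, solves any linear program with $n$ variables that has an optimal solution. It uses the coefficient matrix $A$ only through matrix–vector products and normal equations with matrices $ADA^{\mathrm T}$, where $D$ is diagonal. Given a number $K\ge 20n\bar\chi_A$, it solves $O((p+q+1)\sqrt n\log K)$ such systems. Here $p$ and $q$ are the numbers of intervals $[t,Kt]$ needed to cover the positive components of a primal optimal solution and of a dual optimal slack vector. The resulting worst-case bound, $O(n^{1.5}\log(n\bar\chi_A))$ systems, can be attained without any estimate of $\bar\chi_A$. If $K$ and a tree decomposition of width $\tau$ of the row graph of $A$ are given, a randomized version finds an exact primal optimal solution in $\tilde O((p+q+1)n\tau^2\log K)$ expected operations, which is at most nearly quadratic in $n$. In the exact arithmetic model, this answers the question of Megiddo, Mizuno and Tsuchiya on preserving sparsity in layered algorithms.

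*Keywords:* Linear programming; Layered interior-point method; Sparsity; Normal equations; Optimal partition

## 1. Introduction

Tardos [1] showed that a linear program with an integral $m\times n$ matrix $A$ can be solved in a number of operations independent of the right-hand side $b$ and the cost vector $c$. Vavasis and Ye [2] obtained such a bound for real matrices. Their layered-step algorithm takes $O(n^{3.5}\log(n\bar\chi_A))$ steps, where $\bar\chi_A$ is a condition number of $A$. Megiddo, Mizuno and Tsuchiya [3] removed $\bar\chi_A$ from the computation of the search direction, keeping the number of steps and the cost $O(m^2n)$ of a step; see also [4]. Their implementation transforms $A$ to a block triangular form that changes with the layers. They asked how the sparsity of $A$ could be preserved.

The general bounds have since been improved. Dadush, Huiberts, Natura and Végh [5] need $O(n^{2.5}\log n\log(n\bar\chi_A^*))$ steps, where $\bar\chi_A^*$ is the infimum of $\bar\chi_A$ over column scalings. Dadush, Natura and Végh [6] use $O(mn)$ calls to an approximate solver and $O(mn^{\omega+1})$ further operations, where $\omega$ is the exponent of matrix multiplication. Bounds in terms of the shape of the central path appear in [7], and an initialization without numerical estimates appears in [8]. In 2026 OpenAI gave a strongly polynomial algorithm, which Li, Tang and Fang [9] improved to $O(n^{50})$ operations in our notation. None of the stated operation counts improves when $A$ is sparse. For matrices of small treewidth there is a nearly linear time algorithm [10], but it is approximate, and the accuracy needed for an exact answer depends on $b$ and $c$.

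In this paper we improve the result of [3] in two respects.

First, we never transform $A$. A *step* of our algorithm consists of at most one linear system with a matrix $ADA^{\mathrm T}$, where $D\ge0$ is diagonal, together with $O(1)$ products with $A$ or $A^{\mathrm T}$ and $O(n)$ other operations. One symbolic Cholesky factorization therefore serves the whole computation.

Second, the number of steps is governed by the number of different orders of magnitude in an optimal solution. Given $K\ge20n\bar\chi_A$, we need $O((p+q+1)\sqrt n\log K)$ steps, where $p$ and $q$ count the primal and dual magnitudes on the scale $K$. The gaps between these magnitudes may be arbitrary. Since $p+q\le n$, the worst case is $O(n^{1.5}\log(n\bar\chi_A))$ steps, and we show that this requires no knowledge of $\bar\chi_A$. The power of $n$ is smaller by two than in [3] and by one than in [5]. For treewidth $\tau$, with $K$ and a decomposition given, we obtain an exact primal solution in $\tilde O(n^2\tau^2\log K)$ expected operations.

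The algorithm does not follow the central path of the given problem. It keeps an ordered partition of the variables into layers. In each round, one short run of an ordinary interior-point method splits every layer in two, and adjacent halves of neighboring layers are merged.

Several ingredients come from earlier work. Layers, and their interpretation as a limit of widely separated weights, are from [2]. The circuit arguments follow the proximity theory of [1,5,6]. Rewarding the first few units of each variable is a device of Freund, Roundy and Todd [11]. Separate primal and dual tolerances occur in double scaling [12], and our pattern of splitting and merging resembles odd–even transposition sort.

## 2. Layered bases

Let $A$ be a real $m\times n$ matrix of rank $m$, with $1\le m<n$. We consider

$$\text{minimize } c^{\mathrm T}x\quad\text{subject to } Ax=b,\ x\ge0 \tag{1}$$

and

$$\text{maximize } b^{\mathrm T}y\quad\text{subject to } A^{\mathrm T}y+s=c,\ s\ge0. \tag{2}$$

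Throughout, we assume that these problems have optimal solutions. No feasible point is given, and interior points need not exist. As in [3], we count the four arithmetic operations, comparisons and square roots at unit cost. The symbol $\|\cdot\|$ denotes the maximum norm, and a maximum over an empty index set is zero.

For a basis $B$, let $T=A_B^{-1}A$ be its tableau, with rows indexed by $B$. Let $x^B$ and $s^B$ be the primal basic solution and the dual basic slack vector, which may have negative components. It is known [5, Proposition 2.1] that

$$\bar\chi_A\equiv\sup_{D}\|A^{\mathrm T}(ADA^{\mathrm T})^{-1}AD\|_2=\max_B\|A_B^{-1}A\|_2,$$

where $D$ ranges over the positive diagonal matrices. Let $\kappa$ be the largest absolute value of an entry of any tableau, so that $1\le\kappa\le\bar\chi_A$. Until Section 5 we assume that a number $K\ge20n\bar\chi_A$ is given. Thus

$$n\kappa\le K/20,\qquad K\ge40.$$

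We say that $g$ *conforms* to $z$ if every $g_i$ lies between $0$ and $z_i$.

**Definition 1.** A subspace $V$ is *balanced* if every $z\in V$ is a sum of at most $n$ vectors $g\in V$ that conform to $z$ and satisfy $\|g\|\le\kappa|g_j|$ whenever $g_j\ne0$.

Both $\operatorname{Ker}A$ and $\operatorname{Im}A^{\mathrm T}$ are balanced. Indeed, every vector of a subspace of $\mathbb R^n$ is a sum of at most $n$ conforming vectors of minimal support [13]. Scale such a vector so that a chosen nonzero component equals one. Its other nonzero components are then, up to sign, entries of a tableau.

Balancedness is preserved when we require some coordinates to vanish, and when we project onto a set of coordinates.

**Lemma 1.** *Let $V$ be balanced and let $z\in V$.*

(i) *If $z_i\ne0$, some $g\in V$ conforming to $z$ satisfies $|g_i|\ge|z_i|/n$ and $\|g\|_1\le K|g_i|/20$. Its nonzero components have absolute values between $|z_i|/(n\kappa)$ and $\kappa|g_i|$.*

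(ii) *For every $t>0$, some $z'\in V$ conforming to $z$ satisfies $\|z'\|\le n\kappa t$ and $|z'_j|\ge\min\{|z_j|,t\}$ for all $j$.*

**Proof.** Decompose $z$ as in Definition 1. For (i), take the term with the largest $i$th component in absolute value. For (ii), scale every term of norm greater than $\kappa t$ down to norm $\kappa t$. The nonzero components of a scaled term are still at least $t$ in absolute value. □

Let $(J_1,\dots,J_t)$ be an ordered partition of $\{1,\dots,n\}$. Its members are called *layers* and may be empty. A basis $B$ is *layered* if

$$T_{il}=0\quad\text{whenever $l$ lies in an earlier layer than $i\in B$.} \tag{3}$$

The greedy basis, obtained by scanning the columns layer by layer, has this property. Define

$$V_k=\Big\{z\in\mathbb R^{J_k}:\ \sum_{l\in J_k}T_{il}z_l=0\ \text{ for all } i\in B\cap J_k\Big\}.$$

By (3), $V_k$ is the projection onto $J_k$ of the vectors of $\operatorname{Ker}A$ that vanish on the later layers. Likewise, $V_k^\perp$ is the projection onto $J_k$ of the vectors of $\operatorname{Im}A^{\mathrm T}$ that vanish on the earlier layers. Hence both spaces are balanced and independent of the choice of $B$.

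**Lemma 2.** *Let $B$ be layered.*

(i) *If $x^*$ is feasible for (1) and is at most $\alpha$ on the layers after $J_k$, then*

$$x^*_{J_k}+e\in x^B_{J_k}+V_k\ \text{ for some } e \text{ with } \|e\|\le n\kappa\alpha,\qquad \|x^B_{J_k}\|\le n\kappa\|x^*_{J_k\cup\dots\cup J_t}\|.$$

(ii) *If $s^*$ is a feasible slack vector for (2) and is at most $\beta$ on the layers before $J_k$, then*

$$s^*_{J_k}+f\in s^B_{J_k}+V_k^\perp\ \text{ for some } f \text{ with } \|f\|\le n\kappa\beta,\qquad \|s^B_{J_k}\|\le n\kappa\|s^*_{J_1\cup\dots\cup J_k}\|.$$

**Proof.** For $i\in B\cap J_k$ we have $x^B_i=\sum_lT_{il}x^*_l$, and earlier layers contribute nothing by (3). Let $e_i$ be the contribution of the later layers, and put $e=0$ off $B$. This gives (i).

For $l\in J_k$ we have $s^B_l=s^*_l-\sum_{i\in B}T_{il}s^*_i$. Later layers contribute nothing to the sum, and the rows in $B\cap J_k$ contribute a vector of $V_k^\perp$. Let $-f_l$ be the contribution of the earlier layers. This gives (ii), since $m+1\le n$. □

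## 3. Algorithm

We first explain how one layer is split. We then use splitting to find the optimal partition, and finally to find an optimal solution. The complexity is measured as follows.

**Definition 2.** A vector $z\ge0$ *has $p$ magnitudes* if $p$ is the least number of intervals $[t,Kt]$, $t>0$, that cover its positive components.

### 3.1. Splitting a layer

Put

$$\delta=K^{-8},\qquad \varphi(t)=\delta\max\{\delta-t,0\}+K\max\{-t,0\}.$$

This convex function has slopes $-K-\delta$, $-\delta$ and $0$, with breakpoints at $0$ and $\delta$. For a subspace $V$ and vectors $d,h$ with $\|d\|,\|h\|\le1$, consider

$$\text{minimize } F(\eta)=h^{\mathrm T}\eta+\sum_j\varphi(\eta_j)\quad\text{subject to } \eta\in d+V,\ \|\eta\|\le K. \tag{4}$$

A feasible point is *nearly optimal* if its value is within $\delta^2/4$ of the minimum.

**Lemma 3.** *Let $V$ and $V^\perp$ be balanced, and let $\eta$ be nearly optimal for (4). Suppose that $\bar x,\bar s\ge0$ satisfy*

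$$\bar x^{\mathrm T}\bar s=0,\qquad \bar x+e\in d+V,\qquad \bar s+f\in h+V^\perp,\qquad \|e\|,\|f\|\le\delta/K.$$

*Then, for every $i$:*

(i) *if $\eta_i\le2\delta/3$, then $\bar x_i\le K\delta$;*

(ii) *if $\eta_i\ge\delta/3$, then $\bar s_i\le K\delta$.*

**Proof.** We first replace $\bar x$ and $\bar s$ by bounded vectors. The vector $\bar x-(d-e)\in V$ has all components at least $-2$. Apply Lemma 1(ii) to it with $t=3$, and add $d-e$ to the result. This gives $x^\circ$ with

$$x^\circ+e\in d+V,\qquad \min\{\bar x_j,1\}\le x^\circ_j\le\bar x_j,\qquad \|x^\circ\|\le2+3n\kappa\le K/5.$$

Obtain $s^\circ$ from $\bar s$ in the same way. The vectors $x^\circ$ and $s^\circ$ are nonnegative and complementary.

Put $z=x^\circ+e-\eta\in V$ and $\psi_j(t)=s^\circ_jt+\varphi(t)$. Suppose that (i) or (ii) fails at $i$. In the first case $x_i^\circ>K\delta$ and $s_i^\circ=0$, so $z_i\ge K\delta/2$. In the second case $s_i^\circ>K\delta$ and $x_i^\circ=0$, so $z_i\le-\delta/4$. Take $g$ from Lemma 1(i). Its nonzero components have absolute value at least $10\delta$ in the first case, and at least $5\delta/K$ in the second.

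For $0<\theta\le1/2$, the point $\eta'=\eta+\theta g$ lies componentwise between $\eta$ and $x^\circ+e$, so it is feasible. Since $h^{\mathrm T}g=(s^\circ+f)^{\mathrm T}g$,

$$F(\eta')-F(\eta)\le\sum_j\big(\psi_j(\eta'_j)-\psi_j(\eta_j)\big)+\theta\delta|g_i|/20. \tag{5}$$

Every term with $g_j>0$ is nonpositive. If $s^\circ_j=0$, this holds because $\psi_j$ is nonincreasing. Otherwise $x_j^\circ=0$, so $\eta'_j\le e_j-g_j/2\le0$, and $\psi_j$ is decreasing on $(-\infty,0]$. For the terms with $g_j<0$ we have

$$\eta_j>\eta'_j\ge|g_j|/2-\delta/K. \tag{6}$$

In the first case take $\theta=\delta/(3g_i)$. By (6), the terms with $g_j<0$ have both arguments in $[\delta,\infty)$, where $\psi_j$ is nondecreasing. These terms are therefore nonpositive. Since $\eta'_i=\eta_i+\delta/3\le\delta$, the $i$th term is at most $-\delta^2/3$. Hence (5) is at most $-\delta^2/3+\delta^2/60<-\delta^2/4$.

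In the second case take $\theta=1/2$. By (6), the terms with $g_j<0$ have both arguments in $[0,\infty)$, where the slope of $\psi_j$ is at least $s^\circ_j-\delta$. Hence (5) is at most

$$\tfrac12\big(\delta\|g\|_1-K\delta|g_i|+\delta|g_i|/20\big)\le-\tfrac14K\delta|g_i|\le-\frac{K\delta^2}{16n}<-\frac{\delta^2}{4}.$$

Both cases contradict near optimality. □

The bound $K\delta$ in Lemma 3 exceeds the permitted error $\delta/K$ by a factor of only $K^2$, while it is smaller than the bound on the data by a factor of $K^7$. This difference lets all layers make progress at once.

**Definition 3.** Let an ordered partition and $d,h\in\mathbb R^n$ with $\|d\|,\|h\|\le1$ be given. A vector $\xi\in\mathbb R^n$ is a *splitting vector* if every $\xi_{J_k}$ is within distance $K^{-19}$ of a nearly optimal solution of (4) for the data $(V_k,d_{J_k},h_{J_k})$. A *dual splitting vector* is defined in the same way with $V_k^\perp$ in place of $V_k$.

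### 3.2. Finding the optimal partition

In round $t$ there are $t$ layers. The number $\alpha_k$ bounds the primal optimal solutions on the layers after $J_k$. The number $\beta_k$ bounds the dual optimal slacks on the layers before $J_k$.

**Algorithm 1.** Let $t=1$, $J_1=\{1,\dots,n\}$ and $\alpha_1=\beta_1=0$.

*Step 1:* Compute a layered basis $B$ and the vectors $x^B,s^B$. For $k=1,\dots,t$, set

$$\lambda_k=\max\{K^{10}\alpha_k,\|x^B_{J_k}\|\},\qquad \mu_k=\max\{K^{10}\beta_k,\|s^B_{J_k}\|\},$$

$$d_{J_k}=x^B_{J_k}/\lambda_k,\qquad h_{J_k}=s^B_{J_k}/\mu_k,$$

with the convention $0/0=0$.

*Step 2:* Compute a splitting vector $\xi$. Let $P_k=\{i\in J_k:\xi_i\ge\delta/2\}$ and $N_k=J_k\setminus P_k$.

*Step 3:* If $\lambda_k=\mu_k=0$ for some $k$, output $P=J_1\cup\dots\cup J_{k-1}\cup P_k$ and its complement $N$, and stop.

*Step 4:* Replace the partition by

$$(P_1,\ N_1\cup P_2,\ \dots,\ N_{t-1}\cup P_t,\ N_t).$$

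Set $\alpha_k=K^{-7}\lambda_k$ and $\beta_{k+1}=K^{-7}\mu_k$ for $k=1,\dots,t$, and set $\alpha_{t+1}=\beta_1=0$. Increase $t$ by one and return to Step 1.

**Theorem 1.** *Suppose that some optimal $x^*$ has $p$ magnitudes and some optimal $s^*$ has $q$ magnitudes. Then Algorithm 1 stops within $3(p+q)+1$ rounds. Its output is the optimal partition: every primal optimal solution vanishes on $N$, and every dual optimal slack vector vanishes on $P$.*

**Proof.** Let $(x^*,s^*)$ be any optimal pair. We claim that at the start of each round

$$x^*_i\le\alpha_k\ \text{ on the layers after } J_k,\qquad s^*_i\le\beta_k\ \text{ on the layers before } J_k. \tag{7}$$

This is vacuous in the first round. Assume that it holds in round $t$. By Lemma 2, the vectors $\bar x=x^*_{J_k}/\lambda_k$ and $\bar s=s^*_{J_k}/\mu_k$ satisfy the hypotheses of Lemma 3, because $n\kappa K^{-10}\le\delta/K$. If $\lambda_k$ or $\mu_k$ is zero, the hypotheses hold with any positive number in its place, and we let that number tend to zero. Since $K^{-19}\le\delta/6$, we obtain

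$$x^*_i\le K^{-7}\lambda_k\quad(i\in N_k),\qquad s^*_i\le K^{-7}\mu_k\quad(i\in P_k).$$

Also $K^{-7}\lambda_k\ge\alpha_k$ and $K^{-7}\mu_k\ge\beta_k$. This proves (7) for the next round, and it proves the assertion about the output.

To count the rounds, take the pair in the statement of the theorem. Put $U=K^3$ and

$$Y=\bigcup_{i:\,x_i^*>0}[\log_Ux^*_i-2,\ \log_Ux^*_i].$$

The length of $Y$ is at most $3p$. For $\alpha>0$, let $\ell(\alpha)$ be the length of $Y\cap[\log_U\alpha,\infty)$. Put $\ell(0)=\infty$, $\ell(\infty)=0$ and $\alpha_0=\infty$. The function $\ell$ is nonincreasing, and $\ell(\alpha)>3p$ implies $\alpha=0$.

In round $t$, let $X_k=\|x^*_{J_k\cup\dots\cup J_t}\|$. By (7), $X_k\le\alpha_{k-1}$. By Lemma 2(i),

$$K^{-7}\lambda_k\le\max\{U\alpha_k,\ U^{-2}X_k\}.$$

We have $\ell(U\alpha_k)\ge\ell(\alpha_k)-1$. Since $X_k$ is zero or a component of $x^*$, we also have $\ell(U^{-2}X_k)=\ell(X_k)+2$. Therefore

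$$\ell(K^{-7}\lambda_k)\ge\min\{\ell(\alpha_k)-1,\ \ell(\alpha_{k-1})+2\}.$$

The last layer always has $\alpha_t=0$. Induction on $t$ now gives $\ell(\alpha_k)\ge3k-t$ for $0\le k\le t$, and

$$\ell(K^{-7}\lambda_k)\ge3k-t-1\qquad(1\le k\le t).$$

Thus $\lambda_k=0$ if $3k-t-1>3p$. The same argument for $s^*$, with the layers numbered backward, shows that $\mu_k=0$ if $3(t+1-k)-t-1>3q$. Both conditions hold for $t=3(p+q)+1$ and $k=2p+q+1$. □

### 3.3. Recovering an optimal solution

By Theorem 1, the primal optimal solutions are exactly the solutions of

$$Ax=b,\qquad x\ge0,\qquad x_N=0. \tag{8}$$

The next algorithm maintains the equations of (8) and reduces the *violation* $v(x)=\max\{0,-\min_ix_i\}$.

**Algorithm 2.** Let $B$ be a layered basis for $(P,N)$, and let $x=x^B$.

*Step 1:* If $v(x)=0$, output $x$ and stop. Otherwise set $a=K^9v(x)$, $d_i=\min\{x_i/a,1\}$ for all $i$, and $h=0$. Compute a splitting vector $\xi$ for the partition $(P,N)$.

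*Step 2:* Let $z\in\operatorname{Ker}A$ equal $\xi-d$ on $P\setminus B$ and zero on $N\setminus B$. Put $x'=x+az$.

*Step 3:* Let $S=\{i\in P:x'_i\ge\delta a/2\}$, and compute a layered basis $B'$ for $(S,P\setminus S,N)$. Let $x''$ be the solution of $Ax''=b$ that equals $x'$ on $S\setminus B'$ and vanishes on the other indices outside $B'$.

*Step 4:* Replace $x$ by whichever of $x'$ and $x''$ has the smaller violation, and return to Step 1.

All iterates vanish on $N$, by (3) and Lemma 2(i).

**Lemma 4.** *If (8) has a solution $x^*$ with $p$ magnitudes, Algorithm 2 finds a solution of (8) within $3p+1$ passes.*

**Proof.** Consider one pass, write $v=v(x)$, and regard vectors as indexed by $P$. Let $\eta$ be the nearly optimal solution for the layer $P$ given by Definition 3. The vectors $z$ and $\eta-d$ lie in $V_1$, and their nonbasic components differ by at most $K^{-19}$. Hence

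$$x'_i/a\ge d_i+z_i\ge\eta_i-K^{-18}\qquad(i\in P). \tag{9}$$

Let $\tilde x$ be any solution of (8). Apply Lemma 1(ii) to $(\tilde x-x)/a$ with $t=1/K$, and add $d$ to the result. We obtain $\bar x\in d+V_1$ with $\|\bar x-d\|\le1/20$ and

$$\bar x_i\ge\min\{\tilde x_i/a,\ 1/(2K)\}\ge0. \tag{10}$$

Indeed, if $x_i>a$ then $\bar x_i\ge19/20$. Otherwise $d_i=x_i/a\ge-K^{-9}$ and $\bar x_i\ge\min\{\tilde x_i/a,\ d_i+1/K\}$.

Thus $\bar x$ is feasible for (4), with value at most $n\delta^2$. It follows that $Kv(\eta)\le F(\eta)\le(n+\frac14)\delta^2$, so $v(\eta)\le\delta^2/10$. By (9),

$$v(x')\le K^{-16}a=K^{-7}v. \tag{11}$$

Call the pass *long* if $x^*$ has no component in the interval $(K^{-2}v,K^{10}v)=(K^{-11}a,Ka)$. In that case, let $X$ be the largest component of $x^*$ not exceeding $K^{-11}a$, or zero if there is none. We show that

$$v(x'')\le n\kappa X. \tag{12}$$

Let $S^*$ be the set of $i$ such that some solution of (8) has $i$th component at least $a$. It contains every $i$ with $x^*_i>X$. If $i\in S^*$, then (10) and Lemma 3(i), with $\bar s=e=f=0$, give $\eta_i>2\delta/3$. By (9), $i\in S$.

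Now let $i\in P\setminus S^*$, and suppose that $x'_i-x^*_i>2n\kappa K^{-11}a$. Lemma 1(i) gives a vector $g\in V_1$ conforming to $x'-x^*$, with $g_i>0$. Its nonzero components exceed $2K^{-11}a\ge X+v(x')$ in absolute value. If $g_j<0$, then $x^*_j\ge x'_j+|g_j|>X$, so $x^*_j\ge Ka$. Hence $x^*+(a/g_i)g$ solves (8), contradicting $i\notin S^*$. Together with (11), this proves

$$|x'_i|\le K^{-10}a\qquad(i\in P\setminus S^*).$$

In particular, $S=S^*$.

Step 3 therefore changes each component in $S$ by at most $n\kappa K^{-10}a<\delta a/2$, so these components stay positive. Outside $S$, property (3) gives $x''=x^{B'}$. Lemma 2(i) now yields (12).

Finally, cover the positive components of $x^*$ by $p$ intervals $[t,Kt]$. A pass that is not long has $K^{-10}t<v<K^3t$ for one of these intervals. By (11), this happens at most twice per interval. A long pass with $X\in[t,Kt]$ starts with violation at least $K^2t$ and, by (12), ends with violation less than $K^2t$. This happens at most once per interval. A long pass with $X=0$ is the last one. □

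The dual solution is found in the same way. Let $A'$ have full row rank and kernel $\operatorname{Im}A^{\mathrm T}$. The optimal slack vectors are the solutions of $A's=A'c$, $s\ge0$, $s_P=0$. The bases of $A'$ are the complements of the bases of $A$, and the nonbasic parts of corresponding tableaux are negative transposes of each other. Thus $\kappa$ is unchanged, and the complement of a layered basis is layered for the reversed partition. The layer subspaces become the $V_k^\perp$.

Algorithm 2 therefore finds an optimal $s$ with at most $3q+1$ dual splitting vectors. The matrix $A'$ is never formed, because a slack vector is determined by its components on a basis of $A$.

Section 4 shows that each splitting vector costs $O(\sqrt n\log K)$ steps, and that the rest of a round or pass costs $O(1)$ steps. This gives the main result.

**Theorem 2.** *Suppose that (1) and (2) have optimal solutions and that $K\ge20n\bar\chi_A$ is given. Let some optimal $x^*$ have $p$ magnitudes and some optimal $s^*$ have $q$ magnitudes. Then the optimal partition and exact optimal solutions of (1) and (2) are found deterministically with at most $6(p+q)+3$ splitting vectors, primal or dual, and in*

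$$O\big((p+q+1)\sqrt n\log K\big)$$

*steps. Besides the input and the workspace for the normal equations, $O(n)$ numbers are stored.*

The algorithm does not need to know $p$ or $q$. By complementarity, $p+q\le n$.

## 4. Splitting all the layers with the normal equations

In this section we carry out the algorithms without forming a tableau or a basis of any $V_k$. Put

$$\Gamma=K^{21},\qquad \rho=n\kappa/\Gamma\le K^{-20}/20.$$

For a positive diagonal matrix $D$, the tableau of $AD$ at a basis $B$ has entries $\tilde T_{il}=T_{il}D_{ll}/D_{ii}$.

### 4.1. Computing a layered basis

**Proposition 1.** *A layered basis $B$ can be computed in one step. The solution of $Ax=r$ with prescribed components off $B$, and the solution of $A^{\mathrm T}y+s=r$ with prescribed $s_B$, can each be computed in one step.*

**Proof.** Number the columns layer by layer, let $B$ be the greedy basis, and put $D_{jj}=\Gamma^{-j}$. Then $|\tilde T_{il}|\le\kappa/\Gamma$ for every $l\notin B$.

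Let $w$ be the sum of the rows of $\tilde T$. It equals one on $B$ and is at most $\rho$ in absolute value elsewhere. Let $z\in\operatorname{Ker}\tilde T$ equal one off $B$. Then $\|z_B\|\le\rho$. So the vector $\mathbf 1$ of ones satisfies $\|\mathbf 1-w-z\|\le\rho$. Its orthogonal projection onto the row space of $\tilde T$, namely

$$DA^{\mathrm T}(AD^2A^{\mathrm T})^{-1}AD\mathbf 1,$$

is therefore within $\sqrt n\rho$ of $w$. Hence $B$ is the set of components of this projection that exceed $1/2$.

Let $E$ be the diagonal matrix with ones on $B$ and zeros elsewhere. Then $A_B^{-1}=A_B^{\mathrm T}(AEA^{\mathrm T})^{-1}$. This identity and its transpose give the remaining assertions. □

### 4.2. Computing a splitting vector

Now put $D_{ii}=\Gamma^{-k}$ for $i\in J_k$, and consider the single problem

$$\text{minimize } F(\xi)=h^{\mathrm T}\xi+\sum_{j=1}^n\varphi(\xi_j)\quad\text{subject to } \xi-d\in\operatorname{Ker}(AD),\ \|\xi\|\le K. \tag{13}$$

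**Lemma 5.** *A feasible point of (13) whose value is within $K^{-17}$ of the minimum is a splitting vector. With $\operatorname{Im}(DA^{\mathrm T})$ in place of $\operatorname{Ker}(AD)$, it is a dual splitting vector.*

**Proof.** Take a layered basis. The diagonal blocks of $\tilde T$ equal those of $T$. By (3), all other entries are at most $\kappa/\Gamma$ in absolute value.

Compare (13) with the problem in which $\operatorname{Ker}(AD)$ is replaced by $V_1\times\dots\times V_t$. Both subspaces are parametrized by the nonbasic components. If $z$ lies in one and $z'$ is the corresponding vector in the other, then $\|z-z'\|\le\rho\|z\|$.

If $d+z$ is feasible for one problem, then $d+(1-2\rho)z'$ is feasible for the other, since its norm is at most

$$(1-2\rho)K+2\rho+\rho(K+1)\le K.$$

The two points are at distance at most $3\rho(K+1)\le K^{-19}$. Moreover, $F$ has Lipschitz constant at most $n(K+2)\le K^2$.

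Consequently the given point is within $K^{-19}$ of a feasible point of the product problem whose value is within $3K^{-17}\le\delta^2/4$ of the minimum. The product problem separates into the problems (4) for the layers, so each block of this point is nearly optimal.

The dual assertion has the same proof, with the subspaces parametrized by the basic components. □

To write (13) as a linear program, put $\xi=\xi^1+\xi^2+\xi^3$:

$$\begin{aligned}\text{minimize}\quad& h^{\mathrm T}(\xi^1+\xi^2+\xi^3)-(K+\delta)\mathbf 1^{\mathrm T}\xi^1-\delta\mathbf 1^{\mathrm T}\xi^2+n\delta^2\\ \text{subject to}\quad& AD(\xi^1+\xi^2+\xi^3)=ADd,\\ &-K\le\xi^1_j\le0,\quad 0\le\xi^2_j\le\delta,\quad 0\le\xi^3_j\le K-\delta\quad(1\le j\le n).\end{aligned} \tag{14}$$

For fixed $\xi$, the least value of this objective is $F(\xi)$. The point

$$\xi^1_j=-2,\qquad \xi^2_j=\delta/2,\qquad \xi^3_j=d_j+2-\delta/2 \tag{15}$$

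is feasible and has distance at least $\delta/2$ from every bound.

**Proposition 2.** *A splitting vector or a dual splitting vector can be computed in $O(\sqrt n\log K)$ steps.*

**Proof.** We use the standard bound for the barrier method [14, Section 2.4]. Consider a bounded convex domain with a self-concordant barrier of parameter $\vartheta$. Let $z^0$ be an interior point such that $z^0-\sigma(z-z^0)$ lies in the domain whenever $z$ does. Starting from $z^0$, the method minimizes a linear function to within $\varepsilon$ times its range in $O(\sqrt\vartheta\log(\vartheta/(\varepsilon\sigma)))$ Newton iterations.

Apply this to (14) in its affine hull, with the logarithmic barrier and the point (15). We may take $\vartheta=6n$ and $\sigma=\delta/(2K)$. The range of the objective is at most $K^3$, so $\varepsilon=K^{-20}$ suffices for Lemma 5. The Hessian of the barrier is diagonal. Each Newton direction therefore comes from a system with a matrix $AD'A^{\mathrm T}$, where $D'$ is positive diagonal.

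In the dual case the constraint is $\xi^1+\xi^2+\xi^3-d\in\operatorname{Im}(DA^{\mathrm T})$, and (15) is still feasible. In the Newton problem, first minimize over the three summands of each component with their sum fixed. What remains is a diagonally weighted least squares problem over $\operatorname{Im}(DA^{\mathrm T})$. Its normal matrix again has the form $AD'A^{\mathrm T}$. □

There are at most $3n+1$ layers, so all remaining work takes $O(n)$ operations per round or pass and $O(n)$ storage. This completes the proof of Theorem 2.

### 4.3. Complexity for structured problems

The *row graph* of $A$ has the rows as vertices. Two rows are adjacent if some column is nonzero in both. Every normal matrix above has its off-diagonal nonzeros on the edges of this graph. The matrix $(AD\ \ AD\ \ AD)$ of (14) has the same row graph as $A$, so we may also solve (14) by a method specialized to that graph.

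We use the following result of Dong, Lee and Ye [10, Theorem 1.1]. Consider $\min\{g^{\mathrm T}z:Mz=r,\ l\le z\le u\}$ with $n'$ variables and $M$ of full row rank. Suppose that a tree decomposition of width $\tau$ of the row graph of $M$ is given, and that some feasible point has distance at least $r_0$ from every bound. Put $R=\|u-l\|_2$. For $0<\varepsilon\le1/2$, a feasible point within $\varepsilon\|g\|_2R$ of the optimal value can be found in $\tilde O(n'\tau^2\log(R/(r_0\varepsilon)))$ expected operations. We let $\tilde O$ hide factors polylogarithmic in its argument.

**Theorem 3.** *Under the assumptions of Theorem 2, let a tree decomposition of the row graph of $A$ be given, with width $\tau\ge1$ and $O(n)$ bags.*

(i) *Exact optimal solutions of (1) and (2) are found deterministically in $O((p+q+1)n^{1.5}\tau^2\log K)$ operations.*

(ii) *The optimal partition and an exact optimal solution of (1) are found in $\tilde O((p+q+1)n\tau^2\log K)$ expected operations. In particular, $\tilde O(n^2\tau^2\log K)$ suffice.*

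**Proof.** Each column has at most $\tau+1$ nonzeros. A normal matrix can thus be formed in $O(n\tau^2)$ operations, and it can be factored within the same bound by elimination along the decomposition. This gives (i).

For (ii), solve each instance of (14) by the method of [10]. By (15) we may take $r_0=\delta/2$. Both $R$ and $\|g\|_2$ are at most $K^2$, so $\varepsilon=K^{-21}$ suffices for Lemma 5. Theorem 1 and Lemma 4 bound the number of instances by $O(p+q+1)$. Proposition 1 handles the remaining work. □

For integral matrices, $p$ and $q$ can be bounded from the input. The counting argument below is in the spirit of a lemma of Goemans, presented in [15].

**Corollary 1.** *Let $A$ be integral, with all subdeterminants bounded in absolute value by a given integer $\Delta$. Suppose that (1) and (2) have optimal solutions, and that the components of each of $b$ and $c$ take at most $k$ distinct real values. Then $O(k\sqrt n\log(n\Delta))$ steps suffice. With a tree decomposition as in Theorem 3, an exact optimal solution of (1) is found in $\tilde O(kn\tau^2\log(n\Delta))$ expected operations.*

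**Proof.** By Cramer's rule, $\bar\chi_A\le n\Delta$. Take $K=20n^2\Delta$ and $Q=K/2$. Let $B$ be an optimal basis, and let $w\in\mathbb R^k$ list the values in $b$. Each component of $x^B$ has the form $g^{\mathrm T}w/|\det A_B|$, with $g\in\mathbb Z^k$ and $\|g\|\le n\Delta$.

If $x^B$ has $p$ magnitudes, greedy covering gives $p$ positive components with successive ratios greater than $K$. Let $g^1,\dots,g^p$ be their integer vectors. The sums $\sum_j\nu_jg^j$, with $\nu_j\in\{0,\dots,Q-1\}$, have distinct inner products with $w$. They are therefore distinct integer vectors, each of norm at most $n^2\Delta Q=Q^2/10$. Hence $Q^p\le Q^{2k}$, so $p\le2k$.

The same argument applies to $s^B$, whose integer vectors have norm at most $(m+1)\Delta\le n\Delta$. Thus $q\le2k$, and Theorems 2 and 3 apply. □

For comparison, rounding the $k$ values by the method of Frank and Tardos [16] produces integers with $O(k^3+k^2\log(n\Delta))$ bits. Corollary 1 is linear in $k$.

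## 5. Running the algorithm without a bound on $\bar\chi_A$

The algorithm needs no starting point and no bound on the norm of a solution, since (15) initializes every auxiliary problem. Unlike the search direction of [3], however, it uses $K$. We remove this requirement by repeated squaring, a technique attributed to Renegar in [2]. Some care is needed because a wrong guess may run much longer than a correct one.

Put $K_j=(20n)^{2^j}$ for $j\ge0$, and let

$$j^*=\left\lceil\log_2\frac{\log(20n\bar\chi_A)}{\log(20n)}\right\rceil$$

be the first index with $K_j\ge20n\bar\chi_A$.

**Theorem 4.** *Suppose that (1) and (2) have optimal solutions, and let $p,q$ be as in Theorem 2 for $K=20n\bar\chi_A$. Without any estimate of $\bar\chi_A$, exact optimal solutions are found deterministically in*

$$O\Big(\min\big\{n,\ (j^*+1)^2(p+q+1)\big\}\sqrt n\,\log(n\bar\chi_A)\Big)$$

*steps.*

**Proof.** A *trial* runs the algorithm with one value $K_j$ for a prescribed number of steps. We abandon it if a normal matrix is singular, another operation is undefined, or Algorithm 1 exceeds $3n+1$ rounds. We accept its output only after checking feasibility and complementarity. Every accepted output is therefore optimal.

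Increasing $K$ does not increase the number of magnitudes, and $\log K_{j^*}\le2\log(20n\bar\chi_A)$. By Theorem 2, the trial with $K_{j^*}$ succeeds within

$$H=O\big((p+q+1)\sqrt n\log(n\bar\chi_A)\big)$$

steps.

We alternate the steps of two searches. The first tries $j=0,1,\dots$ in turn, allowing $Cn^{1.5}\log K_j$ steps for a sufficiently large absolute constant $C$. These limits grow geometrically, so it succeeds within $O(n^{1.5}\log(n\bar\chi_A))$ steps.

The second search works in stages $i=0,1,\dots$. In stage $i$, it gives $\lfloor2^i/(j+1)^2\rfloor$ steps to each $j$ for which this number is positive. The stage takes $O(2^i)$ steps and succeeds once $2^i\ge(j^*+1)^2H$. This search therefore takes $O((j^*+1)^2H)$ steps. □

The factor $(j^*+1)^2$ is constant when $\bar\chi_A$ is polynomial in $n$. For a dense matrix a step costs $O(m^2n)$ operations, as in [3]. Theorem 4 then gives $O(m^2n^{2.5}\log(n\bar\chi_A))$ operations in the worst case.

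## 6. Concluding remarks

We have shown that the normal equations of the original matrix suffice for an exact algorithm whose worst-case complexity is independent of $b$ and $c$. Each order of magnitude in an optimal solution costs a constant number of short interior-point runs.

The constant $\bar\chi_A$ can be replaced by $\bar\chi_A^*$ after the column scaling of [5, Theorem 2.5], with magnitudes counted in the scaled variables. That scaling achieves a condition number of at most $n(\bar\chi_A^*)^3$ and preserves the row graph, but computing it takes $O(m^2n^2+n^3)$ operations. A version that exploits sparsity would be useful.

Our results concern exact arithmetic. The weights in Section 4 range over a factor of $K^{O(n)}$, and we make no claim about numerical stability or bit complexity. The bounds still depend on $\log\bar\chi_A$, so the strongly polynomial bound of [9] is smaller when that quantity is extremely large. We also leave open whether problems of bounded treewidth with arbitrary $b$ and $c$ can be solved in $O(n^{2-\varepsilon}\log(n\bar\chi_A))$ operations for some $\varepsilon>0$.
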